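\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtcolorbox{intuition}{colback=gray!12,colframe=black!55,title=\textbf{Intuition}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\AxisAlign}{\operatorname{AxisAlign}}
\newcommand{\wt}{\widetilde}

\title{Contravariance by a Bias Shift:\\
A Short Proof of Exact Zippering and Weak--Strong Equivalence}
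\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamins and Nayebi showed that affine agreement between two minimal networks forces their individual units to agree, both across a single nonlinearity (weak--strong equivalence) and through a whole hierarchy (zippering). For softplus, their proofs use Fourier asymptotics, monodromy, factorization in Laurent rings, and a stratified genericity analysis. Here we replace all four by one residue computation, made possible by a complex shift of the biases. The shorter proof also gives more: generic softplus zippering needs no regularity or general-position hypothesis, and its exceptional set is explicit. A few lines of affine geometry cover the ReLU case of both exact theorems.
\end{abstract}

\section{Introduction}

Why should two networks that solve the same hard task contain the same units? The contravariance principle of \citet{cao} suggests that hard tasks leave few solutions to choose from. \citet{yn}, henceforth YN, turn this suggestion into two exact theorems about ReLU and softplus networks. The first says that affine agreement at two consecutive layers forces units to match. The second and deeper one says that affine agreement at a terminal layer is already enough.

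Both theorems ask when a sum of nonlinear units determines its summands. For a single sigmoidal layer, the question goes back to \citet{sussmann} and to the complex-pole argument of \citet{asm}. \citet{fefferman} and \citet{vb} treat deep tanh-type networks by following their complex singularities through the layers. For ReLU, kinks take the place of poles \citep{petzka,phuong,rolnick}. Related independence results cover generic analytic activations \citep{zhang} and certain polynomial ones \citep{kohn}. Deep softplus networks are awkward for the singularity method, because every layer adds logarithmic branch points. The only treatment we know is that of YN, and its generic form assumes that the families of equal-function pairs are in general position.

We give short, self-contained proofs of both theorems:
\begin{enumerate}
\item \textbf{Weak--strong equivalence} (YN, Theorem 1; formally, their Appendix Theorems 1 and 2), for both activations.
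\item \textbf{Exact zippering} (YN, Theorem 3; formally, their Appendix Theorem 6 and Corollary 5), for both activations. For softplus we also prove the generic statement outright. It suffices that one of the networks has no repeated weight rows, up to sign, and no hidden unit whose incoming weights are all rational.
\end{enumerate}

\begin{center}***\end{center}

The idea is to avoid continuing a deep network out to its singularities. An identity among the derivatives of softplus units survives certain complex shifts of their biases. One such shift puts a pole of a chosen unit at an ordinary real input, where all earlier layers are smooth. The coefficient of that unit can then be read off as a residue.

The shift is a classical device in a different subject. Rescaling an exponential inside an identity is part of Liouville's method for integration in finite terms \citep{ritt,rosenlicht}, as is the comparison of residues of logarithmic derivatives. Our Lemma~\ref{lem:shift} is a form of the exponential case of the Kolchin--Ostrowski theorem \citep{kolchin}, and we include its short proof. Our contribution is to use it so that the one-layer pole argument works at every depth, and proves its own hypothesis for the next layer. The definitions, the removal of sign flips, and the backward induction are those of YN.

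\section{Weak--Strong Equivalence}

\begin{intuition}
If two networks agree affinely at some layer, that layer has been written in two ways as a sum of nonlinear units. Each used unit on one side has to be cancelled by something on the other, and only a copy of the unit can do this.
\end{intuition}

Let $\varphi$ be ReLU, $\rho(t)=\max\{t,0\}$, or softplus, $\sigma(t)=\log(1+e^t)$. On an input set $\Omega\subseteq\R^n$, a network $N\in\{A,B\}$ computes
\[
z_1^N=W_1^Nx+b_1^N,\qquad z_{r+1}^N=W_{r+1}^N\varphi(z_r^N)+b_{r+1}^N .
\]
The coordinates $z^N_{r,j}$ are the \emph{units}, or \emph{axes}, of layer $r$. The networks are \emph{weakly equivalent} at layer $r$ if $z_r^B=E_rz_r^A$ for an injective affine map $E_r(z)=T_rz+a_r$. Weak equivalence at layer $r+1$ is an equality of two \emph{expansions},
\begin{equation}\label{eq:main}
b+\sum_jv_j\varphi(g_j)=\wt b+\sum_i\wt v_i\varphi(\wt g_i).
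\end{equation}
Its \emph{arguments} are $g_j=z^A_{r,j}$ and $\wt g_i=z^B_{r,i}$, and its coefficients are $v_j=T_{r+1}W^A_{r+1}[:,j]$ and $\wt v_i=W^B_{r+1}[:,i]$.

An expansion is \emph{reduced} if no two of its arguments are equal up to sign (softplus) or up to a nonzero factor (ReLU). It is \emph{sign-noncancelling} if $\sum_{j\in J}v_jg_j$ is nonconstant for every nonempty $J$; in particular, each $v_j\ne0$. Applying an injective map to the coefficients affects neither property.

A \emph{task patch} is a set $C\subseteq z^A_\ell(\Omega)$ with nonempty interior in its affine hull $V$. If weak equivalence holds at both $\ell$ and $\ell+1$, then \eqref{eq:main} is an identity on $C$ with the affine arguments $g_j=z_j$ and $\wt g_i=(E_\ell z)_i$.

\begin{definition}[Usedness]
Let $g$ be nonconstant and affine on $V$, and let $P\subseteq C$ be a nonempty open piece of the hyperplane $\{g=0\}$. We say that $C$ \emph{crosses $g$ on $P$} if $g$ takes both signs on $C$ in every neighborhood of every point of $P$. A ReLU axis is \emph{used} if its coefficient is nonzero and $C$ crosses its argument.

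In a softplus expansion, first discard the terms with zero coefficient and move those with constant argument into the bias. The expansion and its remaining axes are \emph{used} if the result is reduced and sign-noncancelling.
\end{definition}

Let $m_\ell(\varepsilon)$ be the least number of used layer-$\ell$ axes with which the architecture attains loss at most $\varepsilon$. Let $\AxisAlign_\ell(A,B)$ be the largest fraction of the $d^A_\ell$ axes of $A$ that can be matched injectively to axes of $B$ as in \eqref{eq:match} below.

\begin{theorem}[Exact weak--strong equivalence]\label{thm:ws}
Suppose $A$ and $B$ are weakly equivalent at layers $\ell$ and $\ell+1$ on the inputs mapped into $C$. For ReLU, assume that the used axes of $A$ have distinct zero hyperplanes in $V$. For softplus, assume that both expansions are used. Then there is an injection $j\mapsto j'$ from the used axes of $A$ to those of $B$ such that
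\begin{equation}\label{eq:match}
(E_\ell z)_{j'}=\alpha_jz_j\quad\text{on }C,
\end{equation}
with $\alpha_j\ne0$ for ReLU and $\alpha_j=1$ for softplus. If $A$ has loss at most $\varepsilon$, then $\AxisAlign_\ell(A,B)\ge m_\ell(\varepsilon)/d_\ell^A$.
\end{theorem}

\noindent The proof is in Appendix \S\ref{app:ws}.

\section{Zippering}

\begin{intuition}
When only the last layer is aligned, the arguments in \eqref{eq:main} are deep functions of the input. A softplus unit still cancels only against a copy of itself, provided no power of its exponential can be built rationally from the exponentials of earlier layers. One irrational incoming weight passes this property from each layer to the next.
\end{intuition}

From now on $\Omega$ has nonempty interior, as is implicit in YN's use of analytic continuation and full-dimensional cells. Write $Q_g=1+e^g$. We recall their minimality condition (YN, Appendix Definitions 10--12).

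\begin{definition}[Minimality]
An expansion in \eqref{eq:main} is \emph{minimal} if it is reduced and sign-noncancelling, and each of its arguments $g$ has a \emph{private patch} $P$ of the following kind.
\begin{itemize}
\item \emph{Softplus.} The arguments continue holomorphically to a common connected complex domain. In it, $P$ is a piece of hypersurface on which $Q_g=0$ and $dQ_g\ne0$. No other argument $h$ of the same expansion has $Q_h=0$ on an open piece of $P$. If an argument $h$ of the opposite expansion does, then $g$ and $h$ are \emph{cross-matched}.
\item \emph{ReLU.} Some full-dimensional cell, on which all arguments in \eqref{eq:main} are affine, crosses $g$ on $P$. No other argument of the same expansion vanishes on an open piece of $P$. If the cell also crosses an argument $h$ of the opposite expansion on $P$, then $g$ and $h$ are \emph{cross-matched}.
\end{itemize}
\end{definition}

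The formal theorem of YN adds a regularity condition on cross-matched pairs (their Appendix Definitions 13--17). We need only a part of each condition.
\begin{itemize}
\item \emph{Monodromy--Laurent regularity} (MLR), for softplus. A monodromy chart is a family of loops such that continuation around each loop $\tau$ multiplies $e^g$ by a constant $\chi_g(\tau)$, for every argument $g$. MLR requires that the characters $\chi_g$ generate a torsion-free group, that the characters of cross-matched arguments be primitive in it, and that a divisor-faithfulness condition hold. We use only that \emph{the character of a cross-matched argument has infinite order}.
\item \emph{Coherent multi-facet regularity} (MFR), for ReLU. All marked patches of $g$ are cross-matched to one argument $h$, and this forces $h$ to be a multiple of $g$. We use only that \emph{cross-matched arguments are proportional on $\Omega$}.
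\end{itemize}
For softplus, regularity can be replaced by a condition on the weights of one network.

\begin{definition}[Nonresonance]
A network with terminal layer $s$ is \emph{nonresonant} if the rows of each of $W_1,\dots,W_{s-1}$ are nonzero and distinct up to sign, and every row of $W_2,\dots,W_{s-1}$ has an irrational entry.
\end{definition}

\noindent The resonant parameters lie in countably many hyperplanes, so they have measure zero.

\begin{theorem}[Exact zippering]\label{thm:zip}
Let $A$ and $B$ be weakly equivalent at layer $s$, and let their layer-$r$ expansions be minimal for $q\le r<s$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\varphi=\sigma$, and $A$ is nonresonant;
\item[(b)] $\varphi=\sigma$, and MLR holds at each of these layers;
\item[(c)] $\varphi=\rho$, and coherent MFR holds at each of these layers.
\end{enumerate}
Then for $q\le r<s$ there is a bijection $j\mapsto j'$ between the layer-$r$ units of $A$ and $B$ with $z^B_{r,j'}=\alpha_{r,j}z^A_{r,j}$, where $\alpha_{r,j}=1$ for softplus and $\alpha_{r,j}>0$ for ReLU.\footnote{If terms with zero coefficient or constant argument have been discarded, read $z_r$ as the vector of remaining coordinates. The proof is unchanged.}

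In case (a), if these layers of $B$ are no wider than those of $A$, then minimality can be replaced by sign-noncancellation for $A$ alone.
\end{theorem}

\begin{corollary}[Unconditional generic zippering]\label{cor:generic}
Fix a softplus architecture. For almost every $A$, every network $B$ of that architecture which is weakly equivalent to $A$ at layer $s$ has the same units as $A$, up to order, in every earlier layer.
\end{corollary}

\noindent The proofs are in \S\S\ref{app:zip}--\ref{app:generic}. Cases (b) and (c) are YN's Appendix Theorem 6. Case (a) is the softplus half of their Theorem 3, without the additional assumptions made in their appendix. For ReLU, minimality alone does not give generic zippering (\S\ref{app:null}). The generic ReLU statement must therefore be read with their additional assumptions, and we prove it in that form as Proposition~\ref{prop:strata}.

\textbf{Key implication for NeuroAI:} in a typical softplus network, the terminal representation determines every upstream axis, and a sufficient condition for this can be stated directly in terms of the weights.

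\section{Discussion}

\textbf{What has been simplified.} YN give three separate softplus arguments. Adjacent layers use a Fourier transform, its asymptotics, mean-square averaging, and an induction on slopes. Deep layers use monodromy characters, prime Laurent binomials, and divisor-faithfulness. Genericity uses rank witnesses, Jacobian regularity, and general position on collision strata. Lemma~\ref{lem:int} does all three jobs, and the proof of Corollary~\ref{cor:generic} uses none of these tools. For ReLU the gain is smaller: we streamline the usual kink argument so that one lemma serves both theorems.

\textbf{What is not addressed.} We treat only the exact theorems. YN derive their soft versions from the exact ones by compactness and Jacobian estimates. Irrationality is not an open condition, and it supplies no stability constants.

\appendix
\section{Appendix}

After a common reduction (\S\ref{app:setup}), we prove one cancellation result for each activation (\S\ref{app:cancel}). The theorems follow in \S\S\ref{app:ws}--\ref{app:generic}. The examples in \S\ref{app:null} are not needed for the proofs.

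\subsection{Common setup}\label{app:setup}

Call the two sides of \eqref{eq:main} \emph{paired} if there is a bijection $j\mapsto j'$ between their terms such that $\wt g_{j'}=\alpha_jg_j$ and $|\alpha_j|\wt v_{j'}=v_j$. Here $\alpha_j\ne0$ for ReLU and $\alpha_j=\pm1$ for softplus.

\begin{lemma}[Orientation]\label{lem:sign}
If the sides of \eqref{eq:main} are paired and the left side is sign-noncancelling, then every $\alpha_j$ is positive.
\end{lemma}

\begin{proof}
Both activations satisfy $\varphi(-t)=\varphi(t)-t$, and ReLU is positively homogeneous. So \eqref{eq:main} reduces to $\sum_{\alpha_j<0}v_jg_j=\wt b-b$, and this sum must be empty.
\end{proof}

\subsection{Cancellation of units}\label{app:cancel}

\subsubsection{ReLU: one point on each side}

\begin{lemma}[ReLU cancellation]\label{lem:relu}
Let the $h_i$ be affine functions and the $c_i$ vectors, with $\sum_ic_i\rho(h_i)$ constant on $C$. If $C$ crosses $g$ on $P$, then
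\[
c:=\sum_{i:\ h_i=\alpha_ig}|\alpha_i|\,c_i=0,
\]
where the sum runs over the $h_i$ that are multiples of $g$.
\end{lemma}

\begin{proof}
An $h_i$ that is not a multiple of $g$ vanishes on at most a proper affine subspace of $\{g=0\}$. Pick $p\in P$ where none of these $h_i$ vanishes, so that their terms are affine near $p$. Since $\rho(\alpha g)-|\alpha|\rho(g)$ is also affine, $c\rho(g)$ agrees on $C$ near $p$ with an affine map. That map vanishes on an open piece of $\{g=0\}$ and at a point where $g<0$, so it vanishes identically. A point where $g>0$ now gives $c=0$.
\end{proof}

\subsubsection{Softplus: one shift and one residue}

The complex-valued real-analytic functions on $\R^n$ form an integral domain. We work in its field of fractions, where an element with zero gradient is constant. Throughout, $K$ is a subfield that contains $\C$ and is closed under partial derivatives.

\begin{definition}[New arguments]
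A real-valued analytic function $g$ is \emph{$K$-affine} if its first partial derivatives lie in $K$. It is \emph{new over $K$} if, in addition, $e^{Ng}\notin K$ for every integer $N\ge1$.
\end{definition}

\noindent For $K=\C$, these notions mean ``affine'' and ``affine and nonconstant.''

Fix $K$-affine functions $g_1,\dots,g_m$, and put
\[
\Lambda=\Z g_1+\dots+\Z g_m,\qquad \Lambda_0=\{h\in\Lambda:e^h\in K\},\qquad L=K(e^{g_1},\dots,e^{g_m}).
\]
Thus $g_j$ is new exactly when it has infinite order in the group $\Lambda/\Lambda_0$.

\begin{lemma}[Bias shift]\label{lem:shift}
Let $\lambda:\Lambda\to\C$ be additive and zero on $\Lambda_0$. Then $L$ has a field automorphism $S$ that fixes $K$, commutes with partial derivatives, and satisfies $S(e^h)=e^{h+\lambda(h)}$ for all $h\in\Lambda$.
\end{lemma}

\begin{proof}
The space $Ke^h$ depends only on the coset of $h$ modulo $\Lambda_0$, and it is closed under partial derivatives. We claim that the sum of these spaces over all cosets is direct. If not, take a shortest vanishing sum of nonzero terms from distinct cosets, and divide by one of its terms. This gives $1+y_1+\dots+y_k=0$, with $k\ge1$, $0\ne y_i\in Ke^{h_i}$, and the $h_i$ in distinct nonzero cosets. Any partial derivative of this relation is shorter, so all its terms vanish. Hence $y_1$ is a nonzero constant and $e^{h_1}\in K$, a contradiction.

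On this direct sum, let $S$ multiply $Ke^h$ by the constant $e^{\lambda(h)}$. This is a ring automorphism that commutes with partial derivatives, and it extends to the field of fractions $L$.
\end{proof}

\begin{lemma}[Integrality]\label{lem:int}
Suppose $g_1,\dots,g_m$ are distinct up to sign, $u$ is $K$-affine, $c_1,\dots,c_m\in\R$, and
\[
f:=\exp\Bigl(u+\sum_jc_j\sigma(g_j)\Bigr)\in L .
\]
Then $c_j\in\Z$ whenever $g_j$ is new over $K$.
\end{lemma}

\begin{proof}
Choose $x_0\in\R^n$ at which the numbers $|g_j(x_0)|$ are distinct and every new $g_j$ has nonzero gradient. This excludes only finitely many proper analytic subsets. Suppose the claim fails. Among the new arguments with noninteger coefficient, let $g_1$ have the largest absolute value at $x_0$.

As $g_1$ has infinite order in $\Lambda/\Lambda_0$, there is an additive $\mu:\Lambda\to\R$, zero on $\Lambda_0$, with $\mu(g_1)=1$. Let $S$ be the shift given by $\lambda=(\pi\ii-g_1(x_0))\mu$, and put
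\[
R_j=S(1+e^{g_j})=1+e^{g_j+\lambda(g_j)}\not\equiv0 .
\]
Write $Sf=p/\wt p$ with $p,\wt p$ analytic and not identically zero. Applying $S$ to the logarithmic derivative of $f$ gives
\[
\nabla u+\sum_jc_j\frac{\nabla R_j}{R_j}=\frac{\nabla p}{p}-\frac{\nabla\wt p}{\wt p}.
\]
Let $\ord$ denote order of vanishing at $x_0$. Choose $\xi\in\R^n$ at which the lowest-order Taylor terms at $x_0$ of $p$, $\wt p$ and all the $R_j$ are nonzero. Take the $\xi$-component of the identity along the line $x_0+t\xi$, and compare coefficients of $1/t$:
\begin{equation}\label{eq:res}
\sum_jc_j\ord R_j=\ord p-\ord\wt p\in\Z .
\end{equation}

Now $R_1=1-e^{g_1-g_1(x_0)}$ has order $1$. Suppose $R_j(x_0)=0$ for some $j\ne1$. Then $g_j(x_0)+\lambda(g_j)$ is an odd multiple of $\pi\ii$. Its imaginary and real parts show that
\[
\mu(g_j)\text{ is an odd integer}\qquad\text{and}\qquad g_j(x_0)=\mu(g_j)\,g_1(x_0).
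\]
So $g_j$ is new, because $\mu(g_j)\ne0$. Also $|g_j(x_0)|\ge|g_1(x_0)|$, and the inequality is strict by the choice of $x_0$. The choice of $g_1$ then forces $c_j\in\Z$. Every term of \eqref{eq:res} with $j\ne1$ is therefore an integer. Hence so is $c_1$, a contradiction.
\end{proof}

\begin{corollary}[Softplus cancellation]\label{cor:sp}
Let the $h_i$ be $K$-affine and the $c_i$ real vectors, with $\sum_ic_i\sigma(h_i)$ constant. If $g$ is new over $K$, then $\sum_{i:\,h_i=\pm g}c_i=0$.

In particular, two equal reduced softplus expansions with nonzero coefficients are paired if all their arguments are new over $K$.
\end{corollary}

\begin{proof}
Work in one output coordinate. Merge equal and opposite arguments using $\sigma(-t)=\sigma(t)-t$. The identity becomes $u+\sum_j\gamma_j\sigma(g_j)=0$, where $u$ is $K$-affine, the $g_j$ are distinct up to sign, and $\gamma_j=\sum_{h_i=\pm g_j}c_i$. Multiply it by any $\delta\in\R$ and apply Lemma~\ref{lem:int} with $f=1$. For new $g_j$ we get $\delta\gamma_j\in\Z$ for every $\delta$, so $\gamma_j=0$.

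For the last statement, subtract the expansions. Each class $\{\pm g\}$ occurs at most once on each side. If it occurs at all, it must therefore occur on both sides, with the same coefficient.
\end{proof}

\begin{remark}
For $K=\C$ one can take $\mu$ to be a directional derivative. Then $S$ is a complex translation of the input, Lemma~\ref{lem:shift} is unnecessary, and we recover the one-layer pole argument of \citet{asm}.
\end{remark}

\subsection{Exact weak--strong equivalence}\label{app:ws}

\begin{proof}[Proof of Theorem~\ref{thm:ws}]
\emph{ReLU.} Apply Lemma~\ref{lem:relu} to the difference of the sides of \eqref{eq:main}, with $g=g_j$ a used axis of $A$. Any other left term with a nonzero contribution would be a used axis with the same hyperplane. Thus $v_j=\sum_{\wt g_i=\alpha_ig_j}|\alpha_i|\wt v_i$. Since $v_j\ne0$, some summand is nonzero, and its index $j'$ is a used axis of $B$ satisfying \eqref{eq:match}. Distinct hyperplanes give distinct indices $j'$.

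\emph{Softplus.} By analyticity, \eqref{eq:main} holds on all of $V$. The used arguments are nonconstant and affine, hence new over $\C$. Corollary~\ref{cor:sp} pairs the expansions, and Lemma~\ref{lem:sign} gives $\alpha_j=1$.

In both cases every used axis of $A$ is matched. If $A$ has loss at most $\varepsilon$, there are at least $m_\ell(\varepsilon)$ of them.
\end{proof}

\subsection{Exact zippering}\label{app:zip}

Softplus networks are analytic, so their identities on $\Omega$ hold on all of $\R^n$. Let $K_r$ be the field generated over $\C$ by the exponentials of all units of $A$ and $B$ in layers before $r$. Thus $K_1=\C$. We have $\nabla e^g=e^g\nabla g$ and $\nabla\sigma(g)=e^g\nabla g/(1+e^g)$. By induction, $K_r$ is closed under partial derivatives, and the layer-$r$ units of both networks are $K_r$-affine.

\begin{proposition}[Irrational weights create new units]\label{prop:new}
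If $A$ is nonresonant and $B$ is arbitrary, then for each $r<s$ the layer-$r$ units of $A$ are new over $K_r$ and distinct up to sign.
\end{proposition}

\begin{proof}
For $r=1$ this follows from the condition on $W_1$. Assume it for the layer-$r$ units $g_j$, where $r+1<s$, and let $z=\beta+\sum_jw_j\sigma(g_j)$ be a unit of the next layer. Extend the list of $g_j$ by one layer-$r$ unit of $B$ from each sign class not yet represented, with weight zero. Then $L=K_{r+1}$. If $e^{Nz}\in K_{r+1}$, Lemma~\ref{lem:int} makes every $Nw_j$ an integer. Some $w_j$ is irrational, so $z$ is new over $K_{r+1}$. If two such units were equal up to sign, Corollary~\ref{cor:sp} would make their weight rows equal up to sign.
\end{proof}

We need one observation about private softplus patches. The form $d\sigma(h)=dQ_h/Q_h$ is meromorphic on the common complex domain and holomorphic where $Q_h\ne0$. It has a pole along a private patch of $h$. At a generic point of that patch, no other term of the same expansion has a pole.

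\begin{proof}[Proof of Theorem~\ref{thm:zip}]
Suppose weak equivalence holds at layer $r+1$, so that \eqref{eq:main} holds. It is enough to pair its two sides. Lemma~\ref{lem:sign} then gives the conclusion at layer $r$. This is in particular a weak equivalence, so we can descend from $r=s-1$ to $r=q$.

(a) By Proposition~\ref{prop:new} and Corollary~\ref{cor:sp},
\[
0\ne v_j=\sum_{i:\ \wt g_i=\pm g_j}\wt v_i\qquad\text{for every }j .
\]
Each unit of $A$ thus has a partner in $B$, and different units have disjoint sets of partners. If $B$ is no wider than $A$, counting shows that the sides are paired. This proves the last sentence of the theorem.

If instead $B$ is minimal, partners are unique by reducedness. After cancelling them, the sum of the leftover terms of $B$ equals a constant plus a linear combination of arguments, so its differential is holomorphic. The private patch of any leftover term would give it a pole. Hence nothing is left over.

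(b) Differentiate \eqref{eq:main}. The pole along each private patch must also occur on the opposite side, so every argument $g$ is cross-matched, and $\chi_g$ has infinite order. Let $K$ be generated over $\C$ by all derivatives of positive order of all the arguments. Continuation around the loops of the chart fixes $\nabla g=e^{-g}\nabla e^g$, and so fixes every element of $K$. It multiplies $e^{Ng}$ by the nontrivial character $\chi_g^N$. Every argument is therefore new over $K$, and Corollary~\ref{cor:sp} pairs the sides.

(c) Apply Lemma~\ref{lem:relu} on the cell containing a private patch of $g_j$. By privacy, $v_j=\sum|\alpha_i|\wt v_i$, summed over the $\wt g_i$ that equal $\alpha_ig_j$ on the cell with $\alpha_i\ne0$. The sum is nonempty because $v_j\ne0$. Each such $\wt g_i$ is cross-matched to $g_j$, so it equals $\alpha_ig_j$ on $\Omega$. Reducedness leaves exactly one. Exchanging the two sides shows that this assignment is a bijection.
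\end{proof}

\begin{remark}
In (b), one monodromy chart serves all arguments of a step, as in YN's definition. If each cross-matched pair $(g,h)$ is allowed its own chart, their divisor-faithfulness clause can be used instead, by a condensed form of their argument. The clause says that $Q_g=1+cT^m$ and $Q_h=1+dT^k$ share a nonunit factor as Laurent polynomials in $T$, where $m$ and $k$ are primitive. Change lattice basis so that $T^m=T_1$. Then $1+dT^k$ vanishes at $T_1=-1/c$. This forces $k=\pm m$ and $d=c^{\pm1}$, so $h=\pm g$. Reducedness makes the partner unique, and the residues of the differential of \eqref{eq:main} along the patch equate the two coefficients.
\end{remark}

\subsection{Genericity}\label{app:generic}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Almost every $A$ is nonresonant, and then its hidden units are nonconstant by Proposition~\ref{prop:new}. Fix the layers up to $r$ and a nonempty set $J$. The matrices $W_{r+1}$ for which $\sum_{j\in J}W_{r+1}[:,j]\,z_{r,j}$ is constant form a proper linear subspace. By Fubini's theorem, almost every $A$ is sign-noncancelling at every layer. Apply the last sentence of Theorem~\ref{thm:zip} with $q=1$.
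\end{proof}

For completeness we derive YN's conditional generic statement (their Appendix Corollary 5), which covers ReLU as well. The dimension count is theirs.

\begin{proposition}\label{prop:strata}
Let $A$ and $B$ be weakly equivalent at layer $s$. At each backward step, suppose that:
\begin{enumerate}
\item[(i)] both expansions lie in a smooth family $\Theta$ in which unit order and ReLU scale have been fixed;
\item[(ii)] the map $F$ sending an expansion to the function it represents has injective derivative on $\Theta$;
\item[(iii)] the pairs $\vartheta\ne\wt\vartheta$ with $F(\vartheta)=F(\wt\vartheta)$ form a countable union of smooth strata, and each stratum of dimension $\dim\Theta$ contains a minimal pair satisfying MLR or coherent MFR.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:zip} holds whenever the expansions of $B$ avoid a null subset of each $\Theta$.
\end{proposition}

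\begin{proof}
A vector $(\eta,\wt\eta)$ tangent to a stratum satisfies $DF(\vartheta)\eta=DF(\wt\vartheta)\wt\eta$. By (ii), $\eta$ determines $\wt\eta$, so the stratum has dimension at most $\dim\Theta$. If equality held, the pair supplied by (iii) would have $\vartheta=\wt\vartheta$, by (i) and the one-step argument in case (b) or (c). Each stratum thus has smaller dimension, and its projections to $\Theta$ are null. Outside these projections the two sides of \eqref{eq:main} coincide term by term, and the backward induction proceeds.
\end{proof}

\subsection{Two null networks}\label{app:null}

\textbf{Softplus with rational weights.} YN observe that, for $\kappa=\sigma(\eta)$,
\[
\sigma(\eta-\sigma(x))=\kappa-\sigma(\eta-\sigma(\kappa-x)).
\]
These two networks of width one have the same output and different second-layer units. Those units have incoming weight $-1$, so their exponentials lie in $K_2$ and they are not new. The irrationality clause of nonresonance therefore cannot simply be deleted.

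\textbf{ReLU on an open set of parameters.} On $\Omega=[-3,3]$, let $A$ be
\[
z_1=(x+1,\,-x-2),\qquad z_2=\rho(z_{1,1})-\rho(z_{1,2})-1,\qquad z_3=\rho(z_2),
\]
and obtain $B$ by doubling the weight on $\rho(z_{1,2})$. This lowers $z_2$ only where it is already negative, so the outputs agree. All expansions are minimal, with private patches at $x=-1$ and $x=-2$ in the first layer and at $x=0$ in the second. Yet $z_2^A$ and $z_2^B$ agree near $0$ and differ near $-3$, so they are not proportional.

Each of these facts persists when the parameters of $A$ are perturbed slightly and $B$ is rebuilt by the same rule. Minimality alone thus fails to give ReLU zippering on a set of positive measure. The example adapts YN's inactive-region construction, and it lies outside the hypotheses of their formal theorems. See \citet{glr} and \citet{gm} for related open families.

\end{document}
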